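# The Range of Polynomial Time Approximation Schemes for the Geometric k-Tree Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Geometric k-Tree Cover Problem asks for k trees, with Steiner points allowed, that cover n terminals in $\mathbb R^d$ and have the smallest possible maximum length. We ask how fast k may grow before the problem loses its polynomial time approximation scheme. For fixed $d\ge2$ we construct a scheme for $k=O(\log^{d/(d-1)}n)$. Under the Exponential Time Hypothesis no larger order is possible. Both bounds come from an unconditional equivalence with exact Vertex Cover on graphs of size $O(k)$ embedded in the grid. For unrestricted k we give a $(2+\epsilon)$-approximation, and we show that in the Euclidean norm every ratio below $1+1/\sqrt3$ is NP-hard.

## 1 Introduction

An instance of the Geometric k-Tree Cover Problem consists of n terminals $S\subset\mathbb Z^d$ and a number k. The terminals are to be covered by at most k trees, which may overlap and may use arbitrary Steiner points. The length of the longest tree is to be minimized. Throughout, the dimension $d\ge2$ and the $L_p$-norm, $p\in\{1,2,\dots,\infty\}$, are fixed, while k is part of the input.

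For finite metrics without Steiner points, Even et al. obtained ratio $4+\epsilon$ ([EGKRS04]), Khani and Salavatipour obtained ratio 3 ([KS14]), and ratios below 3/2 are NP-hard ([XW10]). Improved bounds for partitioning Euclidean trees appear in [KMN11]. For k tours from a common depot in the plane, Monroe and Mount gave a scheme with running time $n((k/\epsilon)\log(n/\epsilon))^{O(k^2/\epsilon)}$ ([MM21]).

Hauptmann, Kühl, Schmied and Viehmann ([HKSV08]) studied dense and geometric instances. For dense instances they give polynomial time approximation schemes (PTAS) in certain ranges of k. For geometric instances their Theorem 5.1 states a PTAS with no restriction on k. Its proof relies on Arora's Structure Theorem ([A98]). That theorem bounds an expected increase in length, so it controls the sum over the k trees but not the maximum. We show that the unrestricted statement is false unless P = NP.

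This leads to the question of this paper: *for which k does the geometric problem have a PTAS?* Call a graph **λ-local** if its vertices are placed at points of $\mathbb Z^d$, at most λ per point, and adjacent vertices differ by at most λ in each coordinate. Let

$$\alpha_2=1+1/\sqrt3\approx1.577,\qquad \alpha_p=4/3\quad(p\ne2).$$

We show that for every fixed $\epsilon>0$, computing a $(1+\epsilon)$-approximation reduces to solving Vertex Cover exactly on $O(1)$-local graphs with $O(k)$ vertices (Theorem 3.1). Conversely, Vertex Cover on such graphs with N vertices reduces to computing an α-approximation with $k=O(N)$, for every fixed $\alpha<\alpha_p$ (Theorem 4.1). So all ratios between 1 and $\alpha_p$ are equally hard, up to a constant factor in k and polynomial overhead. Table 1 lists the consequences and our results for unrestricted k.

| Number of trees | Polynomial time algorithm | Lower bound |
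|---|---|---|
| $k=O(\log^{d/(d-1)}n)$ | PTAS | |
| $k\le K(n)$, with $K(n)=\omega(\log^{d/(d-1)}n)$ | ratio $2+\epsilon$ | no ratio below $\alpha_p$, assuming ETH |
| $k\le n^\gamma$ for fixed $\gamma>0$, or k unrestricted | ratio $2+\epsilon$ | no ratio below $\alpha_p$, unless P = NP |
| k unrestricted, $(1+\epsilon)k$ trees allowed | ratio $1+\epsilon$ | |

*Table 1: Approximability in fixed dimension $d\ge 2$.*

In the plane the threshold is thus $k=\Theta(\log^2n)$. We know of no earlier ratio below 3 for the geometric problem with unrestricted k. The bound $\alpha_2$ exceeds the bound 3/2 of [XW10], although the two models differ in their use of Steiner points.

The Exponential Time Hypothesis (ETH) says that for some $\delta>0$, 3-SAT on N variables cannot be solved in time $O(2^{\delta N})$. Refutations of ETH have recently been reported (see [P26, Remark 1.6]); we have not examined them. Among our results only the second row of the table, and the matching bound on running times, use ETH. The equivalence does not, and any faster algorithm for Vertex Cover on local graphs would carry over to our scheme.

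We use several known ideas:

- Our subroutine for a constant number of trees is Arora's method with a vector of budgets, as in [MM21].
- We use region growing ([LR99]), shifting ([HM85]), individually chosen radii as in [BGK16], and the conflict graph of [FGLSS96].
- The wires in the lower bound follow Feder and Greene's reduction for clustering ([FG88]).
- Analysing local search by an exchange graph goes back to [CH12] and [MR10].

Section 2 collects some tools. Section 3 constructs the approximation scheme, and Section 4 proves the lower bounds. Section 5 gives the $(2+\epsilon)$-approximation. The subroutine for a constant number of trees is proved in the Appendix.

## 2 Preliminaries

The cost $c(T)$ of a tree is its $L_p$-length. Any connected graph can serve as a tree, since cycles can be broken for free. We write $|x|$ for the maximum norm and put $Q(z,r)=\{x:|x-z|\le r\}$. Cubes are axis-parallel.

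For a terminal set U, let $\mathrm{st}(U)$ be the cost of a minimum Steiner tree. Let $\kappa_B(U)$ be the least number of trees of cost at most B that cover U, and put $\kappa=\kappa_1$. For a graph G, let $\tau(G)$ be the size of a minimum vertex cover.

We fix a rational $\epsilon\le1/2$. Hidden constants, and the degrees of polynomials, may depend on d and ε. The constant in an expression $1+O(\epsilon)$ is absolute.

**Lemma 2.1** (cf. [EGKRS04]). *For $w>0$, a tree T can be cut into a sequence of at most $2c(T)/w+1$ edge-disjoint subtrees, called pieces, of cost at most w. Each piece has a distinguished vertex, its top, and each piece but the last shares its top with a later piece.*

*Proof.* Subdivide the edges to length at most $w/2$ and root T. While the remaining cost exceeds w, take a lowest vertex v whose subtree costs at least $w/2$. Each branch at v costs less than w, so some union of branches has cost in $[w/2,w)$. Remove it as a piece with top v. The remainder is the last piece, and its top is the root. ∎

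**Lemma 2.2.** *Fix q and $0<\eta\le1$. We are given a set U and nonempty sets $R_1,\dots,R_q$, all in a cube of side $\Lambda\ge1$, and budgets $b_1,\dots,b_q\ge0$. There is an algorithm, polynomial in Λ and the input length, that either fails or returns trees $T_i\supseteq R_i$ which together cover U and satisfy*

$$c(T_i)\le b_i+\eta(1+b_i).$$

*It does not fail if such trees with $c(T_i)\le b_i$ exist.*

**Lemma 2.3.** *There is a constant $C_0$ such that the following holds for all $r\ge1$ and $U\subset Q(z,r)$.*

(a) $\mathrm{st}(U)\le(1+\epsilon)\kappa(U)+C_0r^d$.

(b) *Given a tree T covering U and $\beta\ge1$, we can compute a cover of U by at most $(1+2\epsilon)c(T)/\beta+1+C_0r^d$ trees of cost at most $\beta+2\epsilon$.*

*Proof.* Take a grid Γ such that every point of $Q(z,r)$ has $L_p$-distance at most $\epsilon^2$ from Γ. For a suitable $C_0$, it has at most $C_0r^d$ points and a spanning tree of cost at most $C_0r^d$. For (a), link each tree of a minimum cover to Γ and add this spanning tree.

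For (b), cut T with $w=\epsilon$. Discard the pieces without a point of U and link each of the others to Γ. A linked piece costs at most $2\epsilon$, and their total cost is at most $(1+2\epsilon)c(T)+1$. At each point of Γ, bundle the pieces greedily, closing a bundle as soon as its cost reaches β. At most one bundle per point costs less than β. ∎

## 3 An Approximation Scheme

We are given a bound B and look for at most $\kappa_B(S)$ trees of cost $(1+O(\epsilon))B$. After scaling, $B=1$. We first remove the regions in which many trees meet. In the remaining instance each tree interacts with a bounded number of others, and we describe this interaction by a local graph.

### 3.1 The Peeling Phase

For a terminal z and $r\in\{1,\dots,n+1\}$, let $S_r=S\cap Q(z,r)$. Apply Lemma 2.2 with $q=1$, $R_1=\{z\}$, $\eta=\epsilon$ and the least integer budget that succeeds. This gives a tree for $S_r$ of cost $a_r\le(1+\epsilon)\mathrm{st}(S_r)+2$. By Lemma 2.3(a),

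$$\kappa(S_r)\ \ge\ L_r:=\frac{a_r}{(1+\epsilon)^2}-(C_0+2)r^d .$$

By Lemma 2.3(b) with $\beta=(1+2\epsilon)(1+\epsilon)^3$, we can cover $S_{r+1}$ by

$$u_r\ \le\ \frac{a_{r+1}}{(1+\epsilon)^3}+1+C_0(r+1)^d$$

trees of cost $1+O(\epsilon)$.

> **Algorithm Peel**
> **While** some $z\in S$ and $r\in\{1,\dots,n\}$ satisfy $u_r\le L_r$:
> &emsp;output the $u_r$ trees and set $S:=S\setminus S_{r+1}$.
> **Return** the remaining set $S'$.

**Lemma 3.1.** *Peel runs in polynomial time and covers $S\setminus S'$ by at most $\kappa(S)-\kappa(S')$ trees of cost $1+O(\epsilon)$. There is a constant m such that, in every cube of side 10, the terminals of $S'$ can be covered in polynomial time by at most m trees of cost at most 1.*

*Proof.* In a minimum cover at least $\kappa(S_r)$ trees meet $S_r$, and all of them lie in $Q(z,r+1)$. Hence $\kappa(S\setminus S_{r+1})\le\kappa(S)-L_r$. This proves the bound on the number of trees.

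At termination, $u_r>L_r$ for all z and r. This gives $a_r\le a_{r+1}/(1+\epsilon)+O(r^d)$. Since $a_{n+1}=O(n^2)$,

$$a_1\le\frac{O(n^2)}{(1+\epsilon)^n}+\sum_{r\ge1}\frac{O(r^d)}{(1+\epsilon)^{r-1}}=O(1).$$

By Lemma 2.1, $S'\cap Q(z,1)$ is covered by $O(1)$ trees of cost at most 1, for every $z\in S'$. A cube of side 10 consists of $10^d$ unit cubes, and a unit cube containing a terminal z lies in $Q(z,1)$. ∎

### 3.2 Radii and Plans

A fixed grid cannot be used to split the instance, because a tree may run along a grid hyperplane. We therefore let the solution choose the boundaries. Put

$$D=5^d,\qquad J=\lceil D^3m/\epsilon\rceil,\qquad \ell=D(4J+1).$$

Choose $\sigma>0$, with $1/\sigma$ an integer, such that $\ell(d\ell+1)\sigma\le\epsilon$. Let Z be the set of $z\in\mathbb Z^d$ for which $Q(z,1)$ meets $S'$, and let $Z(z)=Z\cap Q(z,2)$.

**Radii.** Each $z\in Z$ receives a radius $\rho_z\in\{\frac12+\frac j{2J}:1\le j\le J\}$. The *owner* of a terminal s is the lexicographically first z with $|s-z|\le\rho_z$. Every terminal has an owner. The set $U_z$ of terminals owned by z depends only on the radii in $Z(z)$.

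**Plans.** A *plan at z* is a list of between 1 and ℓ *requests* $(z',R,b)$. Here $z'\in Z(z)$ is the addressee, R is a nonempty set of at most ℓ *portals* from $\sigma\mathbb Z^d\cap Q(z,2)$, and the budget b is a nonnegative multiple of σ. We require that the budgets sum to at most $1+2\epsilon$ and that the sets R form a connected hypergraph. A tree *serves* a request if it contains R.

An *assignment* gives each $z\in Z$ a radius and a list of at most m plans at z. Each z has $O(1)$ possible values.

**Lemma 3.2.** *There is an assignment with $\kappa(S')$ plans in total such that, for every z, the requests addressed to z can be served within their budgets by trees that together cover $U_z$.*

*Proof.* Fix a minimum cover of $S'$. Anchor each tree at a lattice point nearest to one of its terminals. A tree anchored at z lies in $Q(z,3/2)$. So at most m trees have the same anchor, since otherwise Lemma 3.1 gives a smaller cover. Cut each tree into at most $4J+1$ pieces of cost at most $1/(2J)$.

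Say that z *separates* a piece if the piece contains terminals $s,s'$ with $|s-z|\le\rho_z<|s'-z|$. For a given piece and a given z, this happens for at most one of the J radii. Only trees anchored in $Z(z)$ can be affected, and their total cost is at most $Dm$. We can therefore choose each $\rho_z$ so that the pieces separated by z have total cost at most $Dm/J$.

Now consider one tree T, with anchor z. Address one copy of each piece to every owner of one of its terminals. Address a piece without terminals to z. All addressees lie in $Z(z)$, so there are at most ℓ copies.

A piece that is not separated has only one copy. The separated pieces of T have total cost at most $D\cdot Dm/J$, and each has at most D copies. Hence all copies together cost at most $1+D^3m/J\le1+\epsilon$.

For each copy, link every top of a piece of T that lies on it to the nearest portal. Let R be the set of these portals. Let b be the cost of the linked copy, rounded up to a multiple of σ. This adds at most $\ell(d\ell+1)\sigma\le\epsilon$ to the total. By Lemma 2.1 the sets R form a connected hypergraph, so we have a plan at z.

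The linked copies serve the requests. Every terminal lies on a copy addressed to its owner. ∎

### 3.3 The Local Graph

An assignment y of values to the points of $Z(z)$ determines $U_z$ and the at most $Dm\ell$ requests addressed to z. Call $(z,y)$ *admissible* if the algorithm of Lemma 2.2, with $\eta=\epsilon/(3\ell)$, returns trees that serve these requests and cover $U_z$. If there are no requests, call it admissible if $U_z=\emptyset$. Budgets are at most 2, so each returned tree exceeds its budget by at most $\epsilon/\ell$.

Let $W=m+1$. For each admissible pair $(z,y)$, the graph G has $W-j$ vertices placed at z, where j is the number of plans that y gives to z. A vertex of $(z,y)$ and a vertex of $(z',y')$ are adjacent if y and $y'$ differ on $Z(z)\cap Z(z')$. The graph G is $O(1)$-local and has $O(|Z|)$ vertices.

**Lemma 3.3.** *G has an independent set of size $W|Z|-\kappa(S')$. From any independent set I we can compute in polynomial time a cover of $S'$ by at most $W|Z|-|I|$ trees of cost at most $1+3\epsilon$.*

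*Proof.* For the first claim, take the vertices of all restrictions of the assignment in Lemma 3.2.

For the second, let $Z_I$ be the set of points that carry a vertex of I. The corresponding partial assignments agree with each other. Extend them arbitrarily to an assignment, and let $j_z$ be the number of plans at z. Then $|I|\le\sum_{z\in Z_I}(W-j_z)$.

Call a plan at z *intact* if $Z(z)\subseteq Z_I$. All its requests are then served. The union of the serving trees is connected and costs at most $1+3\epsilon$. Output this union for each intact plan. For each $z\in Z\setminus Z_I$, also output at most m trees covering $S'\cap Q(z,5)$.

Let s be a terminal with owner z. If $Z\cap Q(z,4)\subseteq Z_I$, then s lies on the tree of a request addressed to z, and the plan of this request is intact. Otherwise $s\in Q(z',5)$ for some $z'\in Z\setminus Z_I$. So all terminals are covered. The number of trees is at most

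$$\sum_{z\in Z_I}j_z+W|Z\setminus Z_I|\le W|Z|-|I|.\qquad∎$$

> **Algorithm Cover**$(S,B)$
> Scale so that $B=1$ and run Peel.
> Build G and compute a maximum independent set.
> **Return** the trees of Peel and of Lemma 3.3.

Cover returns at most $\kappa_B(S)$ trees. After dividing ε by a constant, their cost is at most $(1+\epsilon)B$. Let ν be the number of cells of the grid of side B that contain a terminal. Then G has $O(\nu)$ vertices, and $\nu\le2^d\kappa_B(S)$. In particular, Cover runs in polynomial time when $\nu=O(1)$.

### 3.4 Running Time

The following separator argument is standard (cf. [BBKMZ20]).

**Lemma 3.4.** *For fixed λ, a maximum independent set of a λ-local graph with N vertices can be found in time $2^{O(N^{1-1/d})}$ times a polynomial.*

*Proof.* In each coordinate, consider the interval from the $\lceil N/4d\rceil$-th smallest to the $\lceil N/4d\rceil$-th largest value. The product of these intervals contains more than $N/2$ vertices. So one interval, say in coordinate j, contains at least $(N/2\lambda)^{1/d}$ integers.

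For one of these integers h, the slab $|x_j-h|\le\lambda$ contains $O(N^{1-1/d})$ vertices. Each side of the slab has at most $(1-1/4d)N$ vertices, and no edge joins the two sides. Try all independent subsets of the slab, delete their neighbours, and recurse on both sides. The exponents form a geometric series. ∎

We may assume $k<n$, so that $1\le OPT\le n\cdot\mathrm{diam}(S)$. Try $B=1,\,1+\epsilon,\,(1+\epsilon)^2,\dots$, skipping values with $\nu>2^dk$, until Cover returns at most k trees. This happens at the latest at the first $B\ge OPT$. Rescaling ε once more, we obtain our main upper bound.

**Theorem 3.1.** *For every $\epsilon>0$ there is a constant λ such that a $(1+\epsilon)$-approximation for the Geometric k-Tree Cover Problem can be computed in polynomial time with an oracle for Minimum Vertex Cover on λ-local graphs with at most $\lambda k$ vertices. Without an oracle it can be computed in time $2^{O(k^{1-1/d})}$ times a polynomial in the input length. In particular, there is a PTAS for $k=O(\log^{d/(d-1)}n)$.*

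For larger k we can use shifting. Scale to $B=1$ and partition space into half-open cubes of integer side Λ, with a random integer shift. A tree of cost at most 1 meets at most $(1+1/\Lambda)^d$ cubes in expectation. Choose a constant Λ for which this is at most $1+\epsilon$. Run Cover in each nonempty cube, for each of the $\Lambda^d$ shifts, and keep the best shift. Each call has $\nu=O(1)$, and at most $(1+\epsilon)\kappa_B(S)$ trees are used. The same search for B gives:

**Theorem 3.2.** *For every fixed $\epsilon>0$ and unrestricted k, a cover by at most $(1+\epsilon)k$ trees of cost at most $(1+\epsilon)OPT$ can be computed in polynomial time.*

## 4 Lower Bounds

### 4.1 Drawings

We use two standard operations.

- *Splitting.* Replace a vertex v by a path $v',w,v''$ and distribute the edges of v between $v'$ and $v''$. This raises τ by exactly 1. Subdividing an edge twice is a special case.
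- *Uncrossing* ([GJS76]). There is a fixed plane graph with four outlets on its outer face that can be substituted for a crossing of two edges. The two halves of each edge are attached to opposite outlets. This raises τ by exactly 13.

**Lemma 4.1.** *Fix λ. From a λ-local graph G with N vertices we can compute in polynomial time a graph H of maximum degree 3, the number $\tau(H)-\tau(G)$, and a drawing of H. In the drawing, vertices are lattice points and edges are internally disjoint lattice paths of total length $O(N)$.*

*Proof.* Call the unit cube centred at a lattice point a block. Route each edge of G through a shortest sequence of blocks in which consecutive blocks share a facet. This uses $O(N)$ blocks, each for $O(1)$ vertices and edges. On every facet reserve the same finite pattern of rational interior points, and give each passing edge its own point.

Inside a block, one of finitely many graphs with prescribed boundary points remains. For $d\ge3$ draw it without crossings. For $d=2$ draw it with simple crossings and uncross them. Then split vertices until all degrees are at most 3, respecting the cyclic order of edges if $d=2$. Each of the finitely many pictures can be redrawn with axis-parallel paths on a fine grid. A constant scaling finishes the proof. ∎

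Delete the isolated vertices of H. Then modify the drawing near its vertices and corners, again using finitely many fixed pictures, to get a crossing-free polygonal drawing with the following property.

- If $p=2$, any two segments with a common endpoint form an angle of at least 120°.
- If $p\ne2$, the segments at a vertex leave in distinct axis directions. At a bend, an axis-parallel segment meets a diagonal of a coordinate plane at 135°. This is achieved by cutting off the corners.

Fix a small $\delta>0$. Scale by a constant so that all segments are longer than $4/\delta$ and disjoint segments have distance greater than 2.

### 4.2 Ports and Wires

On each edge $e=uv$ we place a *port of u* at distance 1/3 from u, and a *port of v* at distance 1/3 from v. Between the two ports we place *wire points*, including one at each bend, so that consecutive terminals have distance in $[1-\delta,1]$. The segments are long, so we can make the number of wire points odd, say $2j_e-1$ with $j_e\ge2$.

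A wire point next to a port of v is an *end point at v*. The vertices of H are not terminals. There are $O(N)$ terminals. Given a bound $\tau_0$ for the vertex cover of H, put

$$k=\tau_0+\sum_e j_e .$$

**Lemma 4.2.** *If $\tau(H)\le\tau_0$, then the terminals can be covered by at most k pairwise disjoint trees of cost at most 1.*

*Proof.* For each vertex of a minimum vertex cover, take the star joining it to its ports. On each edge e, at most $2j_e$ consecutive terminals remain. Cover them by $j_e$ segments or single points. ∎

**Lemma 4.3.** *A nonempty set U of terminals with $\mathrm{st}(U)<\alpha_p-3\delta$ consists of*

(i) *ports of a single vertex, or*

(ii) *one wire point, or two consecutive wire points, or*

(iii) *one port of a vertex v and one end point at v.*

*Proof.* Call two terminals close if their distance is less than $\alpha_p-3\delta$. Terminals on disjoint segments are not close. Neither are non-consecutive terminals on one segment. It remains to consider terminals at distances $s,t>0$ from the common endpoint of two segments.

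*Case $p\ne2$.* At a bend their distance is at least $\frac32\min(s,t)\ge\frac32(1-\delta)$. At a vertex it is at least $\max(s,t)$, which is at least $\frac43-\delta$ unless both terminals are ports. So close terminals are consecutive on an edge, or are ports of one vertex. The claim follows.

*Case $p=2$.* Their distance is at least $\sqrt{s^2+st+t^2}$. If both are wire points, this is at least $\sqrt3(1-\delta)$. If one is a port of v and the other is a wire point that is not an end point at v, it exceeds 2. So the only additional close pairs consist of a port of v and an end point at v.

It remains to exclude an end point x at v together with two ports $a,b$ of v. Suppose x is next to a. Then the angle $xab$ is at least 150°, so

$$\mathrm{st}(\{x,a,b\})=\|x-a\|_2+\|a-b\|_2\ge1-\delta+1/\sqrt3 .$$

The case that x is next to b is symmetric. Otherwise x lies on the third edge at v. Then v is the Fermat point of the triple, and the Steiner cost is at least $2-\delta$. ∎

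**Lemma 4.4.** *If at most k trees of cost less than $\alpha_p-3\delta$ cover the terminals, then $\tau(H)\le\tau_0$.*

*Proof.* Assign each terminal to one tree. This gives at most k groups of types (i)–(iii). Let C be the set of vertices that have a group of type (i).

If $v\notin C$, its $\deg(v)$ ports lie in distinct groups of type (iii). These groups use up all $\deg(v)$ end points at v.

The wire points of any edge e occupy at least $j_e$ groups. If neither end of e is in C, they occupy at least $2+\lceil(2j_e-3)/2\rceil=j_e+1$ groups. No group is counted twice. So $|C|$ plus the number of edges missed by C is at most $\tau_0$. Adding one end of each missed edge to C gives the vertex cover. ∎

Finally, move each terminal by at most δ to a rational grid. The trees of Lemma 4.2 cover at most three terminals each, and the proof of Lemma 4.3 only examines sets of at most three terminals. So the two bounds become $1+3\delta$ and $\alpha_p-6\delta$. For small δ the trees of Lemma 4.2 remain disjoint. Scaling to integer coordinates gives the converse of Theorem 3.1.

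**Theorem 4.1.** *Fix λ and $\alpha<\alpha_p$. Given a λ-local graph G with N vertices and a number $\tau_1\le N$, we can compute in polynomial time an instance with $n,k=O(N)$ and a number B such that*

- *if $\tau(G)\le\tau_1$, then $OPT\le B$, even with pairwise disjoint trees;*
- *otherwise $OPT>\alpha B$.*

### 4.3 The Range of k

Vertex Cover on graphs of maximum degree 3 is NP-hard ([GJS76]). By [IPZ01] and splitting, ETH fails if it can be solved on $N_0$ vertices in time $O(2^{\delta N_0})$ for every $\delta>0$.

A connected graph of this kind can be drawn in a lattice cube of side $O(N_0^{1/(d-1)})$, with at most four edges through each lattice point. For $d=2$, put the vertices on a horizontal line and give each edge its own row. For $d\ge3$ we use the Cube Wiring Theorem of [BBKMZ20]. It gives a constructive embedding of any connected graph with M edges as a minor of the d-dimensional grid of side $O(M^{1/(d-1)})$. For maximum degree 3, such a minor yields a subdivision.

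Subdivide each edge twice at every interior lattice point of its path. We obtain an 8-local graph with $N=O(N_0^{d/(d-1)})$ vertices, and τ changes by a known amount. Hence Vertex Cover on 8-local graphs is NP-hard, and ETH fails if it can be solved in time $O(2^{\delta N^{1-1/d}})$ for every $\delta>0$.

An instance of Theorem 4.1 can be padded to any larger number n of terminals. Place the new terminals on a distant segment of length B, increase k by one, and rescale. Polynomial padding achieves $k\le n^\gamma$.

Now let $K(n)=\omega(\log^{d/(d-1)}n)$ and $\delta>0$, and pad to $n=\lceil2^{\delta N^{1-1/d}}\rceil$. Since $k=O(N)$, we have $k\le K(n)$ for all large N. An algorithm that is polynomial in n then runs in time $2^{O(\delta N^{1-1/d})}$, where the hidden constant does not depend on δ. We have proved the following.

**Theorem 4.2.** *Let $\alpha<\alpha_p$. The following statements hold for the Geometric k-Tree Cover Problem and for its disjoint version.*

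(a) *For every $\gamma>0$, computing an α-approximation is NP-hard on instances with $k\le n^\gamma$.*

(b) *Assuming ETH, no α-approximation runs in time $2^{o(k^{1-1/d})}$ times a polynomial.*

(c) *Assuming ETH, if $K(n)=\omega(\log^{d/(d-1)}n)$, then no α-approximation runs in polynomial time on all instances with $k\le K(n)$.*

## 5 Unrestricted k

We again scale to $B=1$, and now look for at most $\kappa(S)$ trees of cost $2+O(\epsilon)$. By Lemma 3.1 it suffices to treat the set $S'$ returned by Peel. Put $t_0=11^dm$. Choose an integer $\Lambda\ge2$ with $(1+5/\Lambda)^d\le1+t_0^{-2}$, and put $t=m\Lambda^d$.

We maintain a partition $\mathcal P$ of $S'$ into *groups*, each covered by a known tree of cost at most $1+\epsilon$. A family $\mathcal F\subseteq\mathcal P$ is *b-reducible* if $\mathrm{Cover}(\bigcup\mathcal F,b)$ returns fewer than $|\mathcal F|$ trees. For families of constant size and $b\ge1$ we have $\nu=O(1)$, so this can be tested in polynomial time.

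> **Algorithm Double-Cover**
> Run Peel, and let $\mathcal P$ consist of the singletons of $S'$.
> **Phase 1.** While some family of at most t groups is 1-reducible, regroup its terminals according to the returned trees.
> **Phase 2.** Greedily choose a maximal collection of pairwise disjoint $(2+\epsilon)$-reducible families of at most $t_0$ groups. Replace the trees of each chosen family by the returned trees.
> **Return** all trees.

Phase 1 has at most n rounds. All trees cost $2+O(\epsilon)$. It remains to count them.

**Analysis.** Let $\mathcal P$ be the partition after Phase 1. Then

$$\kappa\big(\textstyle\bigcup\mathcal F\big)\ge|\mathcal F|\qquad\text{for all }\mathcal F\subseteq\mathcal P\text{ with }|\mathcal F|\le t. \tag{1}$$

Choose one terminal of each group as its anchor. Groups have diameter at most 2. Since $t\ge m+1$, (1) and Lemma 3.1 show that each unit cell contains at most m anchors.

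Let $\mathcal P^*$ be a partition of $S'$ into $\kappa(S')$ sets of Steiner cost at most 1. Form a bipartite graph on $\mathcal P$ and $\mathcal P^*$ by joining two sets if they share a terminal. Groups with a common neighbour have anchors at distance at most 5.

Let M be a maximum matching. Let $X\subseteq\mathcal P$ consist of the unmatched groups and all groups reachable from them by alternating paths. Every member of the neighbourhood $N(X)$ is matched to a member of X. Therefore

$$|X|-|N(X)|=|\mathcal P|-|M|\ge|\mathcal P|-\kappa(S'). \tag{2}$$

We show that this deficiency is small compared with X, while every group of X offers a saving.

**Lemma 5.1.** $|X|-|N(X)|\le|X|/t_0^2$.

*Proof.* Take a grid of side Λ with a random integer shift. Let $X_i$ consist of the groups of X anchored in the i-th cube, so that $|X_i|\le t$. The sets in $N(X_i)$ cover $\bigcup X_i$, so (1) gives $|X_i|\le|N(X_i)|$.

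Each member of $N(X)$ belongs to at most $(1+5/\Lambda)^d$ of the sets $N(X_i)$ in expectation. Summing over i gives $|X|\le(1+t_0^{-2})|N(X)|$. The claim follows because $|N(X)|\le|X|$. ∎

**Lemma 5.2.** *Phase 2 chooses at least $|X|/t_0^2$ families.*

*Proof.* Let $A\in X$. Switching M along an alternating path gives a maximum matching that misses A. This matching covers every neighbour O of A, since otherwise it could be enlarged. Let $h(O)\ne A$ be the partner of O, and let $\mathcal F_A$ consist of A and all these groups $h(O)$.

The trees of O and $h(O)$ share a terminal, so their union is a tree of cost at most $2+\epsilon$. These $|\mathcal F_A|-1$ unions cover all groups of $\mathcal F_A$, including A. Hence $\mathcal F_A$ is $(2+\epsilon)$-reducible.

All anchors of $\mathcal F_A$ are within distance 5 of the anchor of A. So $|\mathcal F_A|\le t_0$, and each group belongs to at most $t_0$ of the families $\mathcal F_A$. By maximality, every $\mathcal F_A$ meets a chosen family. Each chosen family meets at most $t_0^2$ of them. ∎

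Each chosen family saves at least one tree. By (2) and the two lemmas, at most $\kappa(S')$ trees remain for $S'$. Searching for B as in Section 3.4 and rescaling ε, we arrive at the following result.

**Theorem 5.1.** *For every fixed $\epsilon>0$, the Geometric k-Tree Cover Problem with unrestricted k has a polynomial time $(2+\epsilon)$-approximation algorithm.*

## 6 Remarks

For unrestricted k and the Euclidean norm, the infimum of the achievable ratios lies between $1+1/\sqrt3$ and 2, unless P = NP. We have not determined it. Our algorithms use Steiner points and allow trees to cross. We do not know whether they extend to trees without Steiner points, or to non-crossing trees in the plane.

## Appendix

**A Constant Number of Trees**

We prove Lemma 2.2, following [A98] and [MM21]. Let n be the number of input points, and suppose trees within the budgets exist. We may take them to be minimum Steiner trees inside the given cube, each with at most 2n vertices.

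Move all input points and vertices to a grid of mesh $\eta/(12dn)$. Together with reconnecting the true input points at the end, this adds at most $\eta/4$ to each tree. Rescale so that all vertices lie in $\{1,\dots,L\}^d$, where $L=O(\Lambda n/\eta)$ is a power of two.

**Dissection.** Choose $a\in\{0,\dots,L-1\}^d$ uniformly at random. For $t=1,2,4,\dots,2L$, the *cells* of side t are the cubes cut out by the hyperplanes $x_j\in\frac12-a_j+t\mathbb Z$. One cell of side 2L contains all vertices.

A *wall* is a hyperplane $x_j=y+\frac12$ with integer $1\le y<L$. Its *level* s is the largest power of two dividing $y+a_j$. For every power of two $s'\ge1$ we have $\Pr[s\ge s']\le1/s'$.

Fix a power of two $g>4d^2q/\eta$. The grids in the other coordinates, refined dyadically, divide the wall into nested *faces* of sides $1/g,2/g,\dots,2L$. The faces are independent of the level.

**Patching.** Consider one tree T. An edge $uv$ runs through a sequence of unit cells in which consecutive cells share a facet. If it meets a lower-dimensional face, we insert visits of length zero. The edge has $\|u-v\|_1$ crossings with walls, so T has at most $d\,c(T)$ crossings.

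Assign each crossing x to a face of side $1/g$ that contains it and lies in the shared facet. Represent x by two vertices $x^-,x^+$, belonging to the two unit cells and joined by an edge of length zero.

Fix an order of the crossings on each wall. Let $t(x)$ be the least side of a face that contains x and in which x is not the first crossing; put $t(x)=\infty$ if there is none. Let $\pi(x)$ be the first crossing of that face. If $t(x)\le s/g$, replace the edge $x^-x^+$ by the two edges $x^-\pi(x)^-$ and $x^+\pi(x)^+$. By induction along the order, $x^-$ and $x^+$ remain connected.

Given the other coordinates of a, the replacement costs at most $2d\,t(x)$ and occurs with probability at most $1/(g\,t(x))$. So the expected increase of $c(T)$ is at most $2d^2c(T)/g$. By Markov's inequality and a union bound, for some a all q trees grow by a factor of at most $1+\eta/2$.

**Active vertices.** A vertex of a cell C is *active* if it has a neighbour outside C. Let t be the side of C. A wall through the interior of C has level less than t, so it contributes no edge leaving C. Now let F be a facet of C in a wall of level $s\ge t$.

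- Suppose $t\le s/g$. Every crossing x of F other than the first is replaced, and $\pi(x)$ lies in F. If $\pi(x')$ lies in F for a crossing $x'$ outside F, then $\pi(x')$ is first in a larger face, and hence first in F. So F contributes at most one active vertex.
- Suppose $t>s/g$. The new edges stay inside F. At most one crossing survives in each face of side $s/g$, so F contributes at most $(tg/s)^{d-1}\le g^{d-1}$ active vertices.

Thus each tree has at most $r=2dg^{d-1}$ active vertices in each cell.

In each unit cell, replace every component of a tree by a minimum Steiner tree on its active vertices and, if the component contains it, the centre of the cell. Each tree now has at most $2(r+1)$ vertices per unit cell. Move these vertices to a grid of inverse polynomial mesh that contains the centres. Round edge lengths up to multiples of an inverse polynomial unit. We choose both so that each tree gains at most $\eta/4$ in the original scale. Altogether, tree i costs at most $b_i+\eta(1+b_i)$.

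**Dynamic programming.** A *state* of a cell records, for each of the q trees:

- the positions of its at most r active vertices;
- which of them are connected inside the cell;
- whether the tree is already complete inside the cell;
- its rounded cost inside the cell.

Since q and r are constants, there are polynomially many states. We compute the attainable states bottom-up.

For a unit cell we enumerate all graphs of the allowed size. We require the centre to lie in tree i if it belongs to $R_i$, and in some tree if it belongs to U. For a larger cell we try all states of its $2^d$ children, all edges between their active vertices, and all choices of at most r vertices per tree that stay active. A component may lose its last active vertex only if it is the whole tree.

At the root we require q complete trees that meet the stated cost bounds once the true input points are reconnected. Any such state yields a valid output, and the trees constructed above show that one is attainable for some shift. Trying all $L^d$ shifts takes polynomial time. ∎
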